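# Scaled SGD for Overparameterized Online Matrix Completion from a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online matrix completion, a $d\times d$ positive semidefinite matrix of rank $r^\star$ and coherence $\mu$ is learned from a stream of its entries. Zhang, Chiu and Zhang proved that ScaledSGD, a preconditioned form of stochastic gradient descent, converges at a rate independent of the condition number $\kappa$. Their theorem needs the search rank $r$ to equal $r^\star$, and its fast rate needs an initial relative error of order $\mu r/(\kappa d)$. We remove both requirements by adding a geometrically decaying damping term to the preconditioner. From a Gaussian start, for every $r\ge r^\star$ and every $\kappa$, the method reaches accuracy $\epsilon$ in $d\cdot\mathrm{poly}(\mu r,\log(d/\epsilon))$ iterations. With a search rank of order $\mu r^\star+\log d$ and an occasional random perturbation, it converges linearly, in $O(rd\log^9 d\,\log(d/\epsilon))$ iterations. For the original undamped method, we enlarge the radius of fast convergence by a factor of $\sqrt{d/(\mu r)}$. We also show that a radius larger by more than a logarithm would allow the iterates to lose incoherence.

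## 1 Introduction

In online matrix completion, the entries of an unknown low-rank matrix $M\succeq0$ arrive one at a time. After each arrival we revise an estimate $XX^T$ with $X\in\mathbb R^{d\times r}$. When $d$ is huge, a revision can touch only a few rows of $X$. Stochastic gradient descent (SGD) meets this constraint, but it slows down as the condition number $\kappa$ of $M$ grows.

ScaledSGD [1, 2] responds to the entry $M_{ij}$ with the two-row update

$$x_{i,+}=x_i-\alpha'(x_i^Tx_j-M_{ij})Px_j,\qquad x_{j,+}=x_j-\alpha'(x_i^Tx_j-M_{ij})Px_i,\tag{1}$$

where $\alpha'>0$ is a step-size and $P=(X^TX)^{-1}$ is maintained in $O(r^2)$ time. Zhang, Chiu and Zhang [1] proved that its local rate does not depend on $\kappa$.

That guarantee starts from a very accurate point. The initial error must be smaller than the *smallest* nonzero eigenvalue of $M$ by a factor of order $d/(\mu r)$, and the rank must be specified exactly. The authors of [1] observed convergence from random starts in experiments. They also suggested that a damped preconditioner $P=(X^TX+\eta I)^{-1}$ should cover an overestimated rank, and left this open.

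**Contributions.** We improve the main theorem of [1] in two ways.

1. *Any search rank and no warm start* (Theorem 2). With a preset geometric schedule for $\eta$, update (1) converges from a Gaussian point for every $r\ge r^\star$. Neither the parameters nor the iteration count involve $\kappa$ or an eigenvalue gap. The iterates stay incoherent without projection, and the error is controlled entrywise.
2. *A larger basin for the undamped method* (Theorem 3). An initial error equal to a constant fraction of the smallest nonzero eigenvalue suffices in spectral norm, provided it is spread over the rows. For arbitrary errors, the Frobenius radius relative to that eigenvalue grows from $\mu r/d$ to $\sqrt{\mu r/d}$. Proposition 4 shows that this exponent of $d$ is the best that preserves incoherence.

**Related work.** Jin, Kakade and Netrapalli [3] proved local convergence of plain SGD with polynomial dependence on $\kappa$. Like [1], we use their strategy of stopping the process when incoherence first fails. De Sa, Olukotun and Ré [4] proved global convergence of a stochastic power-type method at a rate governed by an eigenvalue gap.

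The full-batch counterpart of (1) is ScaledGD [5]. Damping was introduced in PrecGD [6], and geometrically decaying damping in [7]. Both analyses are local and assume restricted isometry, which entry sampling does not satisfy. Xu, Shen, Chi and Ma [8] treat fixed damping from a small random start, again under restricted isometry, with a sample size polynomial in $\kappa$. Jia et al. [9] treat random starts for a fully observed matrix.

Offline algorithms can remove most [10, 11] or all [12] of the dependence on $\kappa$. In particular, Hariri [12] attains the optimal $O(\mu r^\star d\log d)$ samples. Those methods store the observations and perform spectral computations on them. We do not improve their sample counts. Our results concern iteration (1), which uses each observation once and updates two rows.

## 2 Background: Local convergence of ScaledSGD

Let $d\ge2$, and let $M=U\Lambda U^T\succeq0$ be a compact eigendecomposition of rank $r^\star\ge1$. Define

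$$\lambda=\lambda_{r^\star}(M),\qquad \kappa=\|M\|/\lambda,\qquad \mu=\frac d{r^\star}\max_i\|U^Te_i\|^2 .$$

Here $\|\cdot\|$ is the spectral or Euclidean norm. We write $\|\cdot\|_{2,\infty}$ for the largest row norm and $\|\cdot\|_\infty$ for the largest absolute entry. The error, loss and coherence functions are

$$E=XX^T-M,\qquad f(X)=\|E\|_F^2,\qquad g_i(X)=e_i^TX(X^TX)^{-1}X^Te_i .$$

Each iteration draws an independent uniform pair $(i,j)\in[d]^2$, forms $SG(X)=2d^2E_{ij}(e_ie_j^T+e_je_i^T)X$, and sets

$$X_{t+1}=X_t-\alpha\,SG(X_t)\,(X_t^TX_t+\eta_tI)^{-1}.\tag{2}$$

The original ScaledSGD has $\eta_t=0$. In scale-free form, its guarantee reads as follows.

**Theorem 1 (Zhang, Chiu and Zhang [1]).** *Let $r=r^\star$, $\eta_t=0$, $\rho<1/2$ and $g_{\max}=16(1-2\rho)^{-2}\mu r/d$. Suppose that $f(X_0)\le\rho^2\lambda^2/2$ and $\max_ig_i(X_0)\le g_{\max}/2$. There is a constant $c$ such that, if $\alpha<c/[(g_{\max}+\rho)d^2\log d]$, then with probability at least $1-T/d^{10}$,*

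$$f(X_t)\le(1-\alpha/2)^t\rho^2\lambda^2,\qquad\max_ig_i(X_t)\le g_{\max}\qquad\text{for all }t\le T.$$

This gives $O(\mu rd\log d\,\log(1/\epsilon))$ iterations when $\rho=O(\mu r/d)$. For constant $\rho$, the count exceeds the number of entries of $M$.

## 3 Proposed algorithm and main results

Fix an upper bound $m\ge\mu r^\star+r+\log d$ and two parameters $\ell,\chi$, specified below. For a small absolute constant $c$, put

$$q=\frac{c^2}{\chi\ell^3},\qquad\alpha=\frac{c^5}{4\chi\ell^4md},\qquad\gamma=4\alpha q,\qquad T=\lceil\ell/\gamma\rceil=O(\chi^2\ell^8md).\tag{3}$$

A *round* takes a matrix $\bar X\in\mathbb R^{d\times r}$ and a scale $s_0>0$. It draws $G\in\mathbb R^{d\times r}$ with independent $\mathcal N(0,1/d)$ entries and performs $T$ iterations of (2) with

$$X_0=\bar X+\sqrt{s_0}\,G\,(I+\bar X^T\bar X/s_0)^{-1/2},\qquad s_t=e^{-2\gamma t}s_0,\qquad\eta_t=s_{r\lfloor t/r\rfloor}/q.\tag{4}$$

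For $\bar X=0$, this is the ordinary Gaussian start $X_0=\sqrt{s_0}\,G$.

The damping changes once every $r$ iterations, and $P$ is then recomputed from a cached $X^TX$. In between, the Sherman–Morrison updates of [1] apply unchanged. The amortized cost is therefore $O(r^2)$ per iteration, with $O(dr)$ memory.

**Theorem 2 (Main).** *There are absolute constants $c,C>0$ for which the following holds. Let $r\ge r^\star$, $\bar s\ge\|M\|$ and $\epsilon\in(0,1)$. In each part, assume $d\ge m\ell^2/c^4$.*

*(a) Let $p\in(0,1/2]$ and $\ell=2\log(d/(p\epsilon))$, and choose*

$$\ell+\frac{mr}{p^2(r-r^\star+1)^2}\le\chi\le2e^\ell .$$

*Run one round with $\bar X=0$ and $s_0=\bar s$. With probability at least $1-p^{\,r-r^\star+1}-d^{-10}$, we have $\|E_T\|_F\le\epsilon\bar s$, and for all $t\le T$,*

$$\|E_t\|\le C\ell s_t,\qquad\|E_t\|_\infty\le C\ell s_t\frac md,\qquad\max_ig_i(X_t)\le C\frac md.\tag{5}$$

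*(b) Let $r\ge C(r^\star+\log d)$, $\ell=2\log d$ and $\chi=\ell+16m/r$. Run rounds $k=0,\dots,n-1$ with $s_0=d^{-2k}\bar s$. The first starts from $\bar X=0$, and each later one from the preceding output. With probability at least $1-nd^{-10}$, the bounds (5) hold in every round and the final error satisfies $\|E\|_F\le d^{-2n}\bar s$. Thus accuracy $\epsilon\bar s$ is reached in*

$$O\big((\log d+m/r)^2\,md\log^7d\,\log(d/\epsilon)\big)\quad\text{iterations.}$$

The assumption on $d$ excludes only cases in which $T>d^2$. The parameters need only upper bounds on $r^\star$, $\mu r^\star$ and $\|M\|$.

Part (a) uses no perturbation after the start. For $r\ge2r^\star$, bounded $\mu$ and constant $p$, it gives $O((r+\log d)d\log^{10}(d/\epsilon))$ iterations. For $r=r^\star$, it gives $m^3r^2d/p^4$ iterations up to logarithms.

Part (b) has a step-size independent of $\epsilon$. For $r\asymp m\asymp\mu r^\star+\log d$, its count is $O(rd\log^9d\,\log(d/\epsilon))$. This is within logarithmic factors of the sampling lower bound [13].

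Our second theorem concerns exactly the algorithm of Theorem 1.

**Theorem 3 (Undamped ScaledSGD).** *Let $r=r^\star$ and $\eta_t=0$. There are absolute constants $c,C>0$ for which the following holds.*

*(a) Let $\mu r/d\le g\le1$. Suppose that $\|E_0\|\le\frac25\lambda$, $\|E_0\|_{2,\infty}\le\sqrt g\,\lambda$ and $\alpha\le c/(gd^2\log d)$. With probability at least $1-T/d^{10}$, for all $t\le T$,*

$$\|E_t\|\le\tfrac12\lambda e^{-\alpha t/2},\qquad\|E_t\|_\infty\le Cg\lambda e^{-\alpha t/2},\qquad\max_ig_i(X_t)\le Cg.$$

*(b) Suppose that $\|E_0\|_F\le d^{-7}\lambda$ and $\alpha\le c/(\mu rd)$. With probability at least $1-d^{-10}$, we have $f(X_t)\le d^{10}e^{-\alpha t}f(X_0)$ for all $t\ge0$.*

Every initial point allowed by Theorem 1 satisfies part (a) with $g=\max\{\mu r/d,\rho^2\}$. Hence $\rho$ is replaced by $\rho^2$ in the step-size. The fast rate and the coherence bound $O(\mu r/d)$ then hold up to $\rho\asymp\sqrt{\mu r/d}$.

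Part (b) removes the factor $\log d$ from the eventual rate. It can also finish a run of Theorem 2. Once $\|E\|_F\le d^{-7}\lambda/2$, truncating to rank $r^\star$ at most doubles the error. A further $O(\mu r^\star d\log(1/\epsilon))$ iterations then give $\|E\|_F\le\epsilon\lambda$.

**Proposition 4 (Sharpness).** *Let $d\ge6$ be even, $0<\rho<1/2$ and $\alpha\rho\ge3d^{-3/2}$. There are a rank-two $M$ with $\mu=1$ and an $X_0$ satisfying the initial conditions of Theorem 1 with the following property. With probability at least $1-1/d$, the first undamped step that moves the iterate produces $g_1(X)\ge\min\{1,(\alpha d\rho)^2\}/40$.*

At the step-size $\alpha\asymp1/(d\log d)$, the bound $g_i=O(1/d)$ therefore fails whenever $\rho\sqrt d/\log d\to\infty$.

## 4 Key ideas for the proof

We drop the index $t$ and write

$$h=4\alpha,\qquad S=X^TX,\qquad P=(S+\eta I)^{-1},\qquad Q=SP=I-\eta P,\qquad\Pi=XPX^T.$$

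The step $V=X_+-X$ has mean $-hEXP$. To first order, $E$ therefore moves by $-h(E\Pi+\Pi E)$. We use the standard splitting of $X$ along the range of $M$:

$$A=U^TX,\quad B=X-UA,\qquad n_i=(I-UU^T)e_i,\quad b_i=X^Tn_i=B^Te_i,\quad w_i=En_i=Xb_i.$$

A *triple* $(\sigma,u,y)$ of a matrix $L$ consists of $\sigma>0$ and unit vectors with $Ly=\sigma u$ and $L^Tu=\sigma y$.

The variance of a step is governed by the row norms of $E$. We therefore track $\|E\|$ and the vectors $w_i$ in place of $f$. Both have a restoring force that does not involve $\kappa$.

**Lemma 5 (Error descent).** *For every triple of $E$ and every $0\preceq\Pi'\preceq I$,*

$$u^T(E\Pi+\Pi E)y=\sigma(u^T\Pi u+y^T\Pi y),\qquad u^T\Pi'u+y^T\Pi'y\ge\frac{\sigma-\|(I-\Pi')E(I-\Pi')\|}{\frac32\|E\|}.\tag{6}$$

*Moreover, if $w_i\ne0$, then*

$$\frac{w_i^T(E\Pi+\Pi E)n_i}{\|w_i\|^2}\ge\frac{\|w_i\|^2}{\|w_i\|^2+\eta\|b_i\|^2}-\|E\|\|P\|.\tag{7}$$

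This suffices for Theorem 3. From a random start, we must also prove that $X$ has acquired every eigenvector of $M$ whose eigenvalue is well above the current scale $s$. Different eigenvectors are acquired at very different times, and $P$ couples them.

We handle all of them together by dividing the rows of $A$ by a deterministic diagonal profile $\Phi_t$. Its entries solve scalar logistic equations, like those that describe unpreconditioned gradient flow [14]. The following identity keeps $\Phi^{-1}A$ well conditioned.

**Lemma 6 (Signal balance).** *Let $s,\eta>0$, and let $\Phi$ be a positive diagonal matrix. Put $F=\Phi^{-1}A$ and $J=(\Lambda-\Phi^2)/s$. For every triple of $F$,*

$$-u^T\Phi^{-1}U^TEXPy=(\sigma^{-1}-\sigma)\,y^TQy+\frac s\eta\,z^T(I-Q)y,\qquad z=F^TJu-\frac{B^TBy}{\sigma s}.$$

The first term pushes $\sigma$ towards one. The motion of $\Phi_t$ cancels the contribution of $J$ to $(s/\eta)z^Ty$. The coupling $(s/\eta)z^TQy$ has no sign, but the first term absorbs it at a cost quadratic in $s/\eta$. This is why we keep $s/\eta\approx q$ small.

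One concentration lemma turns these statements about triples into high-probability bounds. The proofs are in Appendix A.

## 5 Conclusions

With decaying damping, ScaledSGD needs neither the exact rank nor a warm start, and its iteration count is independent of $\kappa$. Without damping, it converges quickly from a much larger neighborhood than was known. We have not proved global convergence of the undamped method. We also have not optimized the logarithmic factors in Theorem 2 or its dependence on $r$ when $r=r^\star$.

## A Proof of the theoretical results

### A.1 Preliminaries

The constant $c$ is fixed last. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants that do not depend on $c$. Expectations of one-step quantities are conditional on the past.

We use two facts about a $k\times n$ standard Gaussian matrix with $k\le n$.

* With probability at least $1-2e^{-x^2/2}$, all its singular values lie within $\sqrt k+x$ of $\sqrt n$ [15]. We always take $x=6\sqrt{\log d}$.
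* For $0<p<1$, we have $\sigma_{\min}\ge p(n-k+1)/(e\sqrt n)$ with probability at least $1-p^{n-k+1}$. For $k\ge2$, this follows from [16, Proposition A.3]. For $k=1$, it holds because a ball of radius $x$ has Gaussian measure at most $(x\sqrt{e/n})^n$.

Since $x_i=A^TU^Te_i+b_i$ and $A^TA\preceq S$, every $X$ of full column rank satisfies

$$\sqrt{g_i(X)}\le\|U^Te_i\|+\|S^{-1/2}b_i\|.\tag{8}$$

Throughout, $g\in[\mu r^\star/d,1]$ and $\beta=hd^2g\le1$. In particular, $h\le\beta$. We say that a random matrix $\xi$ has *size* $a$ if

$$\|\xi\|\lesssim\beta a\ \text{ surely},\qquad\|\mathbb E\xi\xi^T\|+\|\mathbb E\xi^T\xi\|\lesssim h\beta a^2.$$

Sizes add under sums. Multiplying by a matrix determined by the past multiplies the size by the norm of that matrix. The next two lemmas are proved in Section A.6.

**Lemma 7 (Deviations and variances).** *Suppose that, for some $\delta>0$ and all $i$,*

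$$\|E\|\lesssim\delta,\qquad\|w_i\|\lesssim\sqrt g\,\delta,\qquad g_i(X)\lesssim g,\qquad\|P\|\lesssim1/\delta.$$

*Let $D=E_+-E$. Then $\|E\|_\infty\lesssim g\delta$, and:*

1. *$V$ has size $\delta\|P\|^{1/2}$, while $U^TV$ and $n_i^TV$ have size $\sqrt g\,\delta\|P\|^{1/2}$.*
2. *$D$ has size $\delta$, and $Dn_i$ has size $\sqrt g\,\delta$.*
3. *$\|\mathbb ED+h(E\Pi+\Pi E)\|\lesssim h\beta g\delta$.*

The second lemma combines drift analysis [17] with the trace-exponential method [18].

**Lemma 8 (Concentration).** *There is an absolute constant $C_1$ with the following property. Let $\ell\ge1/2$, $0<\nu'\le1/2$ and $\gamma',v\ge0$, and let $\tau\le T$ be a stopping time. Let $L_{t+1}=e^{\gamma'}(L_t+\xi_t)$ be adapted matrices with at most $d$ rows and columns. Suppose that for $t<\tau$,*

$$\gamma'+\|\xi_t\|\le\frac{\nu'}{C_1\ell},\qquad\gamma'^2+\|\mathbb E\xi_t\xi_t^T\|+\|\mathbb E\xi_t^T\xi_t\|\le v.$$

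*Define the rate of a triple of $L_t$ as $\gamma'+u^T\mathbb E[\xi_t]y/\sigma$, and put*

$$\Theta=\frac{\nu'}{C_1T}-\frac{C_1\ell v}{\nu'}.$$

*(a) Suppose that $\|L_0\|\le1$. For $t<\tau$, suppose that $\|L_t\|\le1+\nu'$ and that every triple with $\sigma\ge1$ has rate at most $\Theta$. Then $\Pr(\|L_\tau\|>1+\nu')\le3dTe^{-20\ell}$.*

*(b) Suppose that $\sigma_{\min}(L_0)\ge1$. For $t<\tau$, suppose that $\sigma_{\min}(L_t)\ge1-\nu'$ and that every triple with $\sigma\le1$ has rate at least $-\Theta$. Then $\Pr(\sigma_{\min}(L_\tau)<1-\nu')\le3dTe^{-20\ell}$.*

### A.2 Error convergence

*Proof of Lemma 5.* The identity in (6) follows from $Ey=\sigma u$ and $Eu=\sigma y$. Put $\pi=u^T\Pi'u+y^T\Pi'y$. Then

$$u^T(I-\Pi')E(I-\Pi')y=\sigma-\sigma\pi+u^T\Pi'E\Pi'y\ge\sigma-\tfrac32\|E\|\pi,$$

because $\|\Pi'u\|\|\Pi'y\|\le\pi/2$. This proves (6).

For (7), write $w=w_i$ and $b=b_i$. Cauchy–Schwarz gives

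$$\|w\|^4=(b^TSb)^2\le(b^TS^2Pb)\,\big(b^T(S+\eta I)b\big)=(w^T\Pi w)(\|w\|^2+\eta\|b\|^2).$$

Also $\|\Pi n_i\|=\|XPb\|\le\|P\|\|w\|$, since $P$ commutes with $S$. Hence $|w^TE\Pi n_i|\le\|E\|\|P\|\|w\|^2$. ∎

### A.3 Signal convergence

*Proof of Lemma 6.* We have $-U^TEX=\Lambda A-AS$. The left side of the identity is therefore $u^T\Lambda FPy-\sigma y^TQy$. Substitute $\Lambda=\Phi^2+sJ$. Since $u=Fy/\sigma$,

$$u^T\Phi^2F=\sigma^{-1}y^TA^TA=\sigma^{-1}y^T(S-B^TB).$$

Thus $u^T\Lambda FPy=\sigma^{-1}y^TQy+s\,z^TPy$. Finally, $P=(I-Q)/\eta$. ∎

In the rest of this section and in Section A.4, we use (3) and (4) with $g=m/d$. We assume

$$\ell\ge2\log d,\qquad\ell\le\chi\le2e^\ell,\qquad d\ge m\ell^2/c^4.\tag{9}$$

Both parts of Theorem 2 satisfy (9). In particular, $d$ and $\ell$ are large when $c$ is small.

For each diagonal entry $\lambda_k$ of $\Lambda$, let $a(x)=e^x\lambda_k/s_0$, and let $\zeta$ solve $\zeta'=\zeta(a-\zeta)$. Define $(\Phi_t)_{kk}^2=s_t\,\zeta(2\gamma t)$ and $J_t=(\Lambda-\Phi_t^2)/s_t$. We call $\Phi_0$ *admissible* if, for every $k$, we have $\zeta(0)\ge g/\chi$ and one of the following holds:

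* $a(0)\le2$ and $\zeta(0)\le1$;
* $\zeta(0)=a(0)-1$.

**Lemma 9 (Reference profile).** *If $\Phi_0$ is admissible, then throughout the round*

$$\Phi_t^2\succeq\frac{gs_t}{4\chi}I,\qquad\|J_t\|\lesssim\ell,\qquad\Phi_{t+1}^{-1}\Phi_t=I+\gamma(I-J_t)+O(\gamma^2\ell^2).$$

*Proof.* We need only $0\le x\le2\gamma T\le3\ell$. Since $(1/\zeta)'\le1$, we have $1/\zeta\le\chi/g+3\ell\le4\chi/g$. This is the first claim.

The entries of $J_t$ are values of $j=a-\zeta$, which satisfies

$$j'=a-\zeta j=j+\zeta(1-j),\qquad j''=(1+j-\zeta)j'-j^2.$$

Admissibility gives $-1\le j(0)\le2$ and $|j'(0)|\le4$. As $j'\ge0$ whenever $j\le0$, we have $j\ge-1$.

For an upper bound, let $\psi=j-\log\min\{\zeta,2\}$. While $j\ge2$, this function is nonincreasing. Indeed, its derivative is $\zeta(1-j)$ if $\zeta<2$, and at most $2-j$ if $\zeta\ge2$. While $j\le2$, we have $\psi\le2+\log(4\chi/g)$. So this bound on $\psi$ always holds, and $|j|\le K$ for some $1\le K\lesssim\ell$.

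If $\zeta\le K+2$, then $|j'|\lesssim K^2$ directly. If $\zeta\ge K+2$, the formula for $j''$ shows that $|j'|$ decreases whenever it exceeds $K^2$. Hence $|j'|\lesssim\ell^2$.

Finally, an entry of $\Phi_{t+1}^{-1}\Phi_t$ equals $\exp\big(\frac12\int(1-j)\,dx\big)$, with the integral over $[2\gamma t,2\gamma(t+1)]$. Expanding the exponential gives the last claim. ∎

### A.4 Proof of the main result

Put

$$\nu=c/\ell,\qquad R=\sqrt{\chi/c},\qquad\delta_t=\ell s_t/c,\qquad F_t=\Phi_t^{-1}A_t.$$

From (3), (4), (9) and $2hr\le1$, we obtain

$$q\le c\nu,\quad\sqrt g\le c\nu,\quad q\ell^2R^2=\nu,\quad h\beta=c^2\gamma\nu,\quad\frac1T\ge\frac{\gamma\nu}{2c},\quad q(1-q)\le\frac{s_t}{\eta_t}\le q.\tag{10}$$

We track the following $2d+5$ quantities. The absolute constant $C_0\ge2$ is fixed in Lemma 10 and does not depend on $c$.

| Row | Quantity | Bound | Level | Tolerance $\nu'$ |
|---|---|---|---|---|
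| 1 | $\sigma_{\min}(X)$ | lower | $(1-\nu)\sqrt s$ | $\nu$ |
| 2 | $\Vert B\Vert$ | upper | $(1+\nu)\sqrt s$ | $\nu$ |
| 3 | each $\Vert b_i\Vert$ | upper | $C_0\sqrt{gs}$ | $1/2$ |
| 4 | $\sigma_{\min}(F)$ | lower | $1/C_0$ | $1/2$ |
| 5 | $\Vert F\Vert$ | upper | $R$ | $1/2$ |
| 6 | $\Vert E\Vert$ | upper | $\delta$ | $1/2$ |
| 7 | each $\Vert w_i\Vert$ | upper | $\sqrt g\,\delta$ | $1/2$ |

An iterate *meets the levels* if all these bounds hold. It is *good* if they hold after upper levels are multiplied by $1+\nu'$ and lower levels by $1-\nu'$.

**Lemma 10 (Initialization).** *Let bars denote quantities formed from $\bar X$. In each of the following cases there is a deterministic admissible $\Phi_0$ for which $X_0$ meets the levels, except with the stated probability.*

*(i) $\bar X=0$, $s_0\ge\|M\|$ and $\chi\ge mr/[p^2(r-r^\star+1)^2]$. The failure probability is at most $p^{r-r^\star+1}+d^{-12}$.*

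*(ii) $r\ge C(r^\star+\log d)$, $\chi\ge m/r$, $\|\bar E\|\le s_0/(2d)$ and $\|\bar B\|\le2\sqrt{s_0}/d$. The failure probability is at most $d^{-12}$.*

*Proof.* Rescale so that $s_0=1$. Write $H=(I+\bar X^T\bar X)^{-1/2}$, so that $X_0=\bar X+GH$ and $\|H\|,\|\bar XH\|\le1$. Let $\bar\Pi$ be the projector onto the range of $\bar X$. The first Gaussian fact gives

$$\|G^TG-I\|,\quad\|\bar\Pi G\|,\quad\|U^TG\|,\quad\max_i\|G^Tn_i\|\ \lesssim\ \sqrt g .$$

These events, together with the two used in case (ii) below, fail with total probability at most $d^{-12}$.

*Rows 1–3, 6 and 7.* For a unit vector $y$, expanding the square gives

$$\|X_0y\|^2\ge(1-O(\sqrt g))(\|\bar Xy\|^2+\|Hy\|^2)\ge1-O(\sqrt g),$$

where we used $x+1/(1+x)\ge1$. Also $\|B_0\|\le\|\bar B\|+\|G\|\le1+O(\sqrt g)$ and $\|b_i\|\le\|\bar B\|+\|G^Tn_i\|\lesssim\sqrt g$. Since $\sqrt g\le c\nu$, rows 1–3 hold. Next,

$$E_0=\bar E+(\bar XH+GH^2)G^T+GH\bar X^T.$$

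In both cases $\|\bar E\|\le1$, $\|\bar En_i\|\le1/d$ and $\|\bar X^Tn_i\|\le2/d$. So $\|E_0\|\lesssim1$ and $\|w_i\|\lesssim\sqrt g$, which gives rows 6 and 7.

*Rows 4 and 5 in case (i).* Take $\Phi_0^2=(g/\chi)I$, which is admissible. Then $F_0=\sqrt{\chi/g}\,U^TG$, so $\|F_0\|\lesssim\sqrt\chi$. The second Gaussian fact gives $\sigma_{\min}(F_0)\ge1/e$, except with probability $p^{r-r^\star+1}$.

*Rows 4 and 5 in case (ii).* Take $(\Phi_0)_{kk}^2=\max\{\lambda_k-1,\lambda_k/2,r/d\}$. This is admissible, and $\Phi_0^2\asymp\Lambda+(r/d)I$ in the semidefinite order.

Choose $\Omega\in\mathbb R^{r\times(r-r^\star)}$ with orthonormal columns and $\bar A\Omega=0$. Since $(I-H)^2\preceq\bar X^T\bar X$, we have $\|(I-H)\Omega\|\le\|\bar B\Omega\|\le2/d$. The first Gaussian fact and the assumption on $r$ give

$$\|U^TG\|\le2\sqrt{r/d},\qquad\sigma_{\min}(U^TG\Omega)\ge\tfrac12\sqrt{r/d}.$$

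As $A_0\Omega=U^TGH\Omega$, it follows that $\sigma_{\min}(A_0)\ge\frac14\sqrt{r/d}$. Moreover $\|A_0-\bar A\|\le2\sqrt{r/d}$, so $\|\bar A^Tu\|\le9\|A_0^Tu\|$ for every $u$. Therefore

$$A_0A_0^T\asymp\bar A\bar A^T+(r/d)I\asymp\Lambda+(r/d)I,$$

where the last step uses $\|\bar A\bar A^T-\Lambda\|\le1/(2d)$. All singular values of $F_0$ are thus of order one. ∎

**Lemma 11 (One round).** *Suppose that $\Phi_0$ is admissible and $X_0$ meets the levels. With probability at least $1-d^{-12}$, all of $X_0,\dots,X_T$ are good and satisfy (5).*

*Proof.* Let $\tau$ be the first time at which the iterate is not good, or $T$ if there is none. We apply Lemma 8 to the matrix or vector in each row, divided by its level. This gives $\gamma'=\gamma$ in rows 1–3, $\gamma'=0$ in rows 4–5, and $\gamma'=2\gamma$ in rows 6–7. Rates are unchanged by this division, so we compute them before dividing. Fix a good iterate.

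*Sizes.* Rows 1 and 3 and (8) give $g_i(X)\lesssim g$. Also $\|P\|\le q/s$, so

$$\delta\|P\|\le1,\qquad\delta\|P\|^{1/2}\le\sqrt{s/(\chi\ell)}.$$

Lemma 7 therefore applies, and (5) holds at every good iterate. The normalized increments have size $1/\ell$ in rows 1–3 and size $1$ in rows 6–7.

For rows 4–5, put $\Gamma=\Phi_+^{-1}\Phi$. Then

$$F_+-F=(\Gamma-I)F+\Gamma\Phi^{-1}U^TV.\tag{11}$$

By Lemma 9, the first term has norm $O(\gamma\ell R)=O(h\sqrt{q\nu})$, and the second has size $\ell^{-1/2}$. Since $h\le\beta$, their sum has size $\ell^{-1/2}$.

In all rows, $\gamma'+\|\xi\|\lesssim\beta\le c^4\nu/\ell$, as Lemma 8 requires. A row of size $a$ has $v\lesssim h\beta a^2$. By (10), the thresholds satisfy

$$\Theta\ge-O(c\gamma\nu)\ \text{ (rows 1–2)},\qquad\Theta\gtrsim\gamma\nu/c\ \text{ (rows 3–5)},\qquad\Theta\ge-O(c^3\gamma)\ \text{ (rows 6–7)}.\tag{12}$$

It remains to bound the rates of triples at or beyond their levels. Row 1 and (10) give $Q\succeq q_-I$, where $q\ge q_-=q(1-O(\nu))$.

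*Row 1.* For a triple of $X$, we have $XPy=\sigma u/(\sigma^2+\eta)$. Also $u^TEu\le\sigma^2$, since $M\succeq0$. If $\sigma\le(1-\nu)\sqrt s$, the rate is at least $\gamma-h\sigma^2/\eta\ge\gamma\nu$.

*Row 2.* The mean increment of $B$ is $-hBQ$. Since $S\succeq B^TB$, we have $Q\succeq I-\eta(B^TB+\eta I)^{-1}$. If $\sigma\ge(1+\nu)\sqrt s$, the rate is at most

$$\gamma-\frac{h\sigma^2}{\sigma^2+\eta}\le\gamma-\gamma(1+2\nu-O(q))\le-\gamma\nu.$$

*Row 3.* The mean increment of $b_i$ is $-hQb_i$. The rate is at most $\gamma-hq_-=O(\gamma\nu)$.

*Rows 4 and 5.* By (11) and Lemma 9,

$$\mathbb EF_+-F=\gamma(I-J)F-h\Phi^{-1}U^TEXP+O(\gamma^2\ell^2R+\gamma\ell\beta).$$

The remainder is $O(\gamma\nu)$. For a triple of $F$, Lemma 6 gives

$$\frac{\sigma\cdot\mathrm{rate}}h=q\sigma(1-u^TJu)+(\sigma^{-1}-\sigma)y^TQy+\frac s\eta z^T(I-Q)y+O(q\nu).$$

Here $z^Ty=\sigma u^TJu-\|By\|^2/(\sigma s)$ and $q\|z\|\lesssim qR\ell=\sqrt{q\nu}$.

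Let $\omega=y^T(Q-q_-I)y\ge0$. Since $0\preceq Q-q_-I\preceq I$, we have $\|Qy\|\le\sqrt\omega+q$. Consequently,

$$\Big|\frac s\eta z^T(I-Q)y-q\,z^Ty\Big|\le q\|z\|(2q+\sqrt\omega)\le\omega+O(q\nu).$$

The terms containing $u^TJu$ cancel, and we obtain

$$\Big|\frac{\sigma\cdot\mathrm{rate}}h-(\sigma^{-1}-\sigma)\omega-\frac q\sigma\Big(1-\frac{\|By\|^2}s\Big)\Big|\le\omega+O((1+\sigma)q\nu).$$

If $1/(2C_0)\le\sigma\le1/C_0$, then $\sigma^{-1}-\sigma\ge1$, and row 2 gives $1-\|By\|^2/s\ge-O(\nu)$. So the rate is at least $-O(\gamma\nu)$.

If $\sigma\ge R$, then $\sigma^{-1}-\sigma\le-1$. So the rate is at most $\gamma/R^2+O(\gamma\nu)$, which is $O(\gamma\nu)$ because $\chi\ge\ell$.

*Row 6.* Row 4 gives $\Phi^2\preceq4C_0^2AA^T$, and Lemma 9 gives $\Lambda\preceq\Phi^2+O(\ell s)I$. Since $UA=X-B$, we also have $UAA^TU^T\preceq2XX^T+2BB^T$. Together with row 2, these yield

$$M\preceq O(1)(XX^T+\ell sI),\qquad\text{and hence}\qquad\pm E\preceq O(1)(XX^T+\ell sI).$$

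Take $\Pi'=XX^T(XX^T+\ell sI)^{-1}$. Then $I-\Pi'=\ell s(XX^T+\ell sI)^{-1}$, so

$$\|(I-\Pi')E(I-\Pi')\|\lesssim\ell s=c\delta.$$

For a triple of $E$ with $\sigma\ge\delta$, inequality (6) now gives $u^T\Pi'u+y^T\Pi'y\ge1/3$. As $\ell s\le\eta$, we have $\Pi\succeq(\ell s/\eta)\Pi'$. By Lemma 7 and (6), the rate is at most

$$2\gamma-\gamma\ell/4+O(h\beta)\le-\gamma.$$

*Row 7.* If $\|w_i\|\ge\sqrt g\,\delta$, row 3 gives $1+\eta\|b_i\|^2/\|w_i\|^2\le C_2c^2/(q\ell^2)$ for an absolute constant $C_2$. Also $\|E\|\|P\|\le\frac32q\ell/c$. By Lemma 7 and (7), the rate is at most

$$2\gamma+\frac{3\gamma\ell}{2c}-\frac{\gamma\ell^2}{C_2c^2}+O(h\beta)\le-\gamma.$$

*Conclusion.* Comparing these rates with (12), we see that Lemma 8 applies in every row once $c$ is small. By (3) and (9), $T\le8e^{2\ell}d^5$. The probability that $X_\tau$ is not good is therefore at most $(2d+5)\cdot3dTe^{-20\ell}\le d^{-12}$. ∎

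*Proof of Theorem 2.* A successful round ends with $s_T\le e^{-2\ell}s_0$, and so

$$\|E_T\|_F\le\sqrt d\cdot\frac{3\ell}{2c}e^{-2\ell}s_0\le e^{-\ell}s_0.\tag{13}$$

Part (a) follows from Lemma 10(i), Lemma 11 and (13).

In part (b), the first round is covered by Lemma 10(i) with $p=1/2$. Indeed, for large $C$ we have $r-r^\star+1\ge r/2$ and $2^{-r/2}\le d^{-12}$.

After a successful round, the next scale $s_0'=d^{-2}s_0$ satisfies $s_T\le d^{-2}s_0'$. Rows 2 and 6 give $\|B_T\|\le2\sqrt{s_0'}/d$ and $\|E_T\|\le s_0'/(2d)$, so Lemma 10(ii) applies to the next round. Conditionally on earlier success, each round fails with probability at most $3d^{-12}\le d^{-10}$. A union bound and (13) complete the proof. ∎

### A.5 Proofs for the undamped method

Here $r=r^\star$ and $\eta=0$, so $\Pi$ is the projector onto the range of $X$. Suppose that $\|E\|\le0.45\lambda$. Weyl's inequality gives $\|P\|\le1/(0.55\lambda)$, and hence $\|E\|\|P\|\le9/11$.

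Since $(I-\Pi)M=-(I-\Pi)E$ and $M=MM^\dagger M$, we have

$$(I-\Pi)E(I-\Pi)=-(I-\Pi)EM^\dagger E(I-\Pi).\tag{14}$$

Moreover, (8) implies

$$\sqrt{g_i(X)}\le\sqrt g+\|P\|\|w_i\|.\tag{15}$$

*Proof of Theorem 3(a).* Put $\delta_t=\frac25\lambda e^{-\alpha t/2}$. We apply Lemma 8(a) with $\ell=\log d$ and $\gamma'=h/8$. The processes are $E/\delta$, with tolerance $1/8$, and each $w_i/(4\sqrt g\,\delta)$, with tolerance $1/2$. They start with norm at most one, because

$$\|w_i\|\le\|E_0e_i\|+\sqrt g\,\|E_0\|\le1.4\sqrt g\,\lambda.$$

Stop when a tolerance is first exceeded, or at time $T$. While no tolerance is exceeded, $\|E\|\le0.45\lambda$, and (15) gives $g_i\lesssim g$. Lemma 7 then gives $\|E\|_\infty\lesssim g\delta$ and normalized increments of size $1$. Since $\beta\le4c/\log d$, the increment condition of Lemma 8 holds, and $\Theta\ge-O(ch)$.

For a triple of $E$ with $\sigma\ge\delta$, (6) and (14) give

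$$u^T\Pi u+y^T\Pi y\ge\tfrac23\big(\tfrac89-0.45\big)\ge\tfrac14 .$$

Its rate is at most $h/8-h/4+O(h\beta)$. By (7), the rate of $w_i$ at or above its level is at most $h/8-2h/11+O(h\beta)$. For small $c$, both rates are at most $-h/20\le\Theta$.

The total failure probability is at most $3(d+1)dTd^{-20}\le T/d^{10}$. ∎

*Proof of Theorem 3(b).* Take $g=\mu r/d$, so that $\beta\le4c$. Let $\tau$ be the first time at which $f>d^{-4}\lambda^2$. Before $\tau$, the hypotheses of Lemma 7 hold with $\delta=\lambda$, by (15).

The proof of that lemma shows that $N=-VP^{-1/2}$ satisfies $\|N\|\lesssim\lambda$ and $\mathbb E\|N\|_F^2\lesssim h\beta f$. By (17) below, $\|D\|_F\lesssim\|N\|_F$. Also $|\langle E,NPN^T\rangle|\le\|N\|_F^2$. Hence

$$\mathbb Ef(X_+)\le f-4h\|\Pi E\|_F^2+O(h\beta)f.$$

By (14), $f\le2\|\Pi E\|_F^2+f/16$, so $\|\Pi E\|_F^2\ge f/4$. For small $c$, we obtain $\mathbb Ef(X_+)\le e^{-\alpha}f$.

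Thus $e^{\alpha(t\wedge\tau)}f(X_{t\wedge\tau})$ is a nonnegative supermartingale. By Ville's maximal inequality, with probability at least $1-d^{-10}$ it never exceeds $d^{10}f(X_0)\le d^{-4}\lambda^2$. On this event $\tau=\infty$. ∎

*Proof of Proposition 4.* Let $u_1=\mathbf 1/\sqrt d$, and let $u_2\perp u_1$ have entries $\pm1/\sqrt d$. Set

$$M=\kappa u_1u_1^T+u_2u_2^T,\qquad X_0=\Big[\sqrt\kappa\,u_1+\frac\rho{3\sqrt\kappa}e_1,\ \ u_2\Big].$$

Then $\lambda=\mu=1$ and

$$E_0=\frac\rho3(u_1e_1^T+e_1u_1^T)+\frac{\rho^2}{9\kappa}e_1e_1^T.$$

As $\kappa\to\infty$, we have $\|E_0\|_F\le2\rho/3+o(1)$, $g_i(X_0)\to2/d$ and $X_0P\to[0,u_2]$. So the initial conditions of Theorem 1 hold for large $\kappa$.

Only samples in the first row or column move $X_0$. The first such sample is off-diagonal with probability $1-1/(2d-1)$. In the limit, it changes two entries of the second column, including the first entry, by $\pm a$, where $a=2\alpha d\rho/3\ge2/\sqrt d$. Therefore

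$$g_1(X)\ge\frac{X_{12}^2}{\|Xe_2\|^2}\ge\frac{(a/2)^2}{(1+\sqrt2a)^2}-o(1)\ge\frac{\min\{1,(\alpha d\rho)^2\}}{36}-o(1).$$

Taking $\kappa$ large proves the claim. ∎

### A.6 Proofs of the deviation, variance and concentration bounds

*Proof of Lemma 7.* Since $Ee_i=EUU^Te_i+w_i$, we have $\|E\|_{2,\infty}\lesssim\sqrt g\,\delta$. As $w_j$ lies in the range of $X$,

$$|E_{ij}|\le\|Ee_i\|\|U^Te_j\|+\sqrt{g_i(X)}\,\|w_j\|\lesssim g\delta.$$

Let $\hat E=\frac{d^2}2E_{ij}(e_ie_j^T+e_je_i^T)$, so that $\mathbb E\hat E=E$ and $V=-h\hat EXP$. For any fixed matrix $Y$ with $d$ rows,

$$\|\hat EY\|\le d^2\|E\|_\infty\|Y\|_{2,\infty},\qquad\mathbb E[\hat EYY^T\hat E]\preceq d^2\sum_{i,j}E_{ij}^2\|Y^Te_j\|^2e_ie_i^T.\tag{16}$$

The second bound uses $(Y_1+Y_2)(Y_1+Y_2)^T\preceq2Y_1Y_1^T+2Y_2Y_2^T$.

Put $\Xi=XP^{1/2}$ and $N=h\hat E\Xi$. Then $\|\Xi\|\le1$, $\|\Xi\|_{2,\infty}\lesssim\sqrt g$ and $\|\Xi^Tn_i\|\lesssim\sqrt g$. Applying (16) with $Y=\Xi$, $Y=I$ and $Y=U$ gives

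$$\|N\|\lesssim\beta\sqrt g\,\delta,\quad\|\mathbb ENN^T\|\lesssim h\beta g\delta^2,\quad\|\mathbb EN^TN\|\lesssim h\beta\delta^2,\quad\|\mathbb EN^TUU^TN\|\lesssim h\beta g\delta^2.$$

Taking a trace in (16) also gives $\mathbb E\|N\|_F^2\lesssim h\beta f$.

Thus $N$ has size $\delta$, while $U^TN$ and $n_i^TN$ have size $\sqrt g\,\delta$. Claim 1 follows from $V=-NP^{1/2}$. Next,

$$D=-N\Xi^T-\Xi N^T+NPN^T.\tag{17}$$

Since $\|P\|\|N\|\lesssim1$, we have $(NPN^T)^2\preceq O(1)NN^T$. The last term of (17) therefore has size $\sqrt g\,\delta$. Together with $\|\Xi^Tn_i\|\lesssim\sqrt g$, this proves claim 2. Claim 3 follows from $\|\mathbb ENPN^T\|\le\|P\|\|\mathbb ENN^T\|$. ∎

*Proof of Lemma 8.* By transposing, assume that $L$ has no more rows than columns. Let $W=(LL^T)^{\pm1}$, with the upper sign in (a) and the lower sign in (b). For $t<\tau$, we have $\|W\|\le4$. Write $W_+=e^{\pm2\gamma'}(W+\Delta')$.

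In (a), $\Delta'=L\xi^T+\xi L^T+\xi\xi^T$. In (b),

$$\Delta'=W^{1/2}\big((I+\Psi)^{-1}-I\big)W^{1/2},\qquad\Psi=W^{1/2}(L\xi^T+\xi L^T+\xi\xi^T)W^{1/2}.$$

There $\|W^{1/2}L\|=1$, so $\|\Psi\|\lesssim\|\xi\|$ and $\|\mathbb E\Psi^2\|\lesssim v$. For large $C_1$ we have $\|\Psi\|\le1/2$. Hence $W_+$ exists, and

$$(I+\Psi)^{-1}-I\preceq-\Psi+2\Psi^2,\qquad\big((I+\Psi)^{-1}-I\big)^2\preceq4\Psi^2.$$

In both cases, $\|\Delta'\|\lesssim\|\xi\|$, $\|\mathbb E\Delta'^2\|\lesssim v$ and $\|\mathbb E\Delta'\|\lesssim\sqrt v$. For $\Delta=W_+-W$ and any triple of $L$, it follows that

$$\|\Delta\|\lesssim\gamma'+\|\xi\|,\qquad\|\mathbb E\Delta^2\|\lesssim v,\qquad u^T\mathbb E[\Delta]u\le\pm2\sigma^{\pm2}\cdot\mathrm{rate}+O(v).$$

Set $\theta=20\ell/\nu'$. For large $C_1$, we have $\theta\|\Delta\|\le1$. A unit eigenvector $u$ of $W$ with eigenvalue at least one belongs to a triple with $\sigma^{\pm2}\in[1,4]$. The hypothesis on rates then gives, again for large $C_1$,

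$$u^T\mathbb E[\Delta+\theta\Delta^2]u\le\frac{8\nu'}{C_1T}-\frac{2C_1\ell v}{\nu'}+O(\theta v)\le\frac{\nu'}T.$$

Let $\mathcal Z_t=\operatorname{tr}e^{\theta(W_t-I)}$. The Golden–Thompson inequality, and $e^x\le1+x+x^2$ for $|x|\le1$, give

$$\mathbb E\mathcal Z_{t+1}\le\operatorname{tr}\Big(e^{\theta(W_t-I)}\big(I+\theta\,\mathbb E[\Delta+\theta\Delta^2]\big)\Big)\le(1+\theta\nu'/T)\mathcal Z_t+2d.$$

For the last step, evaluate the trace in an eigenbasis of $W_t$. Each eigenvalue below one contributes an increase of at most $2$.

Iterating for the stopped process shows that the unconditional mean of $\mathcal Z_\tau$ is at most $3dTe^{\theta\nu'}$. On either failure event, $\lambda_{\max}(W_\tau)\ge1+2\nu'$, and so $\mathcal Z_\tau\ge e^{2\theta\nu'}$. Markov's inequality bounds the failure probability by $3dTe^{-\theta\nu'}=3dTe^{-20\ell}$. ∎
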